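# Level Sets versus Initial Distance: Lower Bounds for Stochastic Subspace Cubic Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the global guarantees of the Stochastic Subspace Cubic Newton (SSCN) method of Hanzely, Doikov, Richtárik and Nesterov (2020) can be stated in terms of the initial distance $D$ to a solution, as those of first-order coordinate descent (CD) can, instead of the level set radius $R$. We consider uniformly random blocks of $\tau$ out of $d$ coordinates.

For convex quadratics with $L$-Lipschitz gradient and $2\le\tau\le d-1$, we prove that the worst-case expected error after $k\ge1$ iterations is
$$\Theta\Big(\frac{d-\tau}{d}\min\Big\{1,\frac{d^2}{\tau k}\Big\}LD^2\Big).$$
For small errors, the resulting iteration count exceeds the guarantee of CD by a factor of order $d-\tau$.

For convex functions with Lipschitz gradient and Hessian and $1\le\tau\le d/3-1$, there is no rate in terms of $D$. Given $\gamma\in(0,1)$, we construct $\mu$-strongly convex problems, with $d$, $D$ and both Lipschitz constants fixed as $\mu\to0$, on which SSCN needs $\mu^{-(1-\gamma)}=\Omega(R^{2-2\gamma})$ iterations to reach constant accuracy, while CD needs $O(1)$. This matches the known upper bounds up to $\gamma$, and it occurs even though the local rate of SSCN on these problems is the best possible.

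## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex, has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, and attains its minimum $f^*$ at a point $x^*$. SSCN (Hanzely et al., 2020) solves it by minimizing a cubically regularized Taylor model over a random subspace of expected dimension $\tau$. The method also allows a separable nonsmooth term. We set this term to zero, which only strengthens the lower bounds.

### 1.1 Two measures of the initial error

Define
$$D:=\|x^0-x^*\|,\qquad R:=\sup\{\|x-x^*\|:\ f(x)\le f(x^0)\}.$$
Under a uniformity condition on the subspaces (Assumption 2.2), Hanzely et al. (2020, Section 5) prove that
$$\mathbb E[f(x^k)]-f^*\le\frac{d-\tau}{\tau}\cdot\frac{4.5LR^2}{k}+\Big(\frac d\tau\Big)^2\frac{9MR^3}{k^2}+\frac{f(x^0)-f^*}{1+\frac14(\tau k/d)^3}.\tag{1}$$
For $\mu$-strongly convex $f$, they reach expected error $\varepsilon$ in
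$$O\bigg(\Big(\frac{d-\tau}{\tau}\frac L\mu+\frac d\tau\sqrt{\frac{MR}{\mu}}+\frac d\tau\Big)\log\frac{f(x^0)-f^*}{\varepsilon}\bigg)\tag{2}$$
iterations. They read these bounds as an interpolation between CD and the cubic Newton method.

However, CD on the same subspaces satisfies
$$\mathbb E[f(x^k)]-f^*\le\frac d\tau\cdot\frac{LD^2}{k}.\tag{3}$$
The ratio $R/D$ can be arbitrarily large. It is infinite when the solution set is unbounded, as in over-parameterized least squares. Since SSCN has more information than CD at each step, one might expect $R$ to be an artifact of the analysis. We show that it is a property of the method.

### 1.2 Contributions

In this summary, each iteration uses a uniformly random set of $\tau$ coordinates.

(a) **Tight rate on quadratics.** On convex quadratics, $R$ can be replaced by $D$ in the leading term of (1) at the cost of a factor $d$ (Theorem 5.1). Our bound is attained up to an absolute constant for every $2\le\tau\le d-1$ and every $k\ge1$ (Theorem 5.2). In particular, passing from $\tau=1$ to $\tau=2$ slows the method by a factor of order $d$ in the worst case.

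(b) **Optimal exponents beyond quadratics.** For $1\le\tau\le d/3-1$, the iteration counts $O(R^2)$ and $O(1/\mu)$ that (1) and (2) give at constant accuracy cannot be improved by any power. This holds even if the constant may depend arbitrarily on $d,\tau,L,M$ and $D$ (Theorem 5.4 and Corollary 5.5). In the limiting case $\mu=0$, SSCN fails to converge to $f^*$ with probability as close to one as desired.

(c) **A long wait for the local rate.** In the examples of (b), the Hessian at the optimum is a multiple of the identity. Hence the local condition number of SSCN cannot replace the first term of (2) (Section 6).

The following example illustrates (a).

**Example 1 (Pairs).** Let $\tau=2$, $d=2J+1$, $x=(\xi,y,y')\in\mathbb R\times\mathbb R^J\times\mathbb R^J$, and
$$f(x)=\frac12\Big(\xi+\epsilon\sum_jy_j\Big)^2+\frac{\epsilon^2}2\|y\|^2+\frac\epsilon2\|y-y'\|^2,\qquad x^0=(1,0,0).$$
Here $D=1$ and $L\to1$ as $\epsilon\to0$. In this limit, $\epsilon y_j$ can change only when the sample is exactly $\{y_j,y_j'\}$. With probability $1/3$, such a pair is drawn before $\xi$ is. The Newton step then sets $\epsilon y_j=-1/2$. The objective stays at least $1/8$ until the same pair is drawn again, which takes $\binom d2$ iterations on average.

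## 2 Preliminaries

**Assumption 2.1.** The function $f$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian.

Matrices $\mathbf S\in\mathbb R^{d\times\tau(\mathbf S)}$ of full column rank are drawn independently from a distribution $\mathcal D$. We write $\mathbf P^{\mathbf S}$ for the orthogonal projector onto the range of $\mathbf S$.

**Assumption 2.2.** $\mathbb E[\mathbf P^{\mathbf S}]=\frac\tau d\mathbf I$ for some $\tau>0$.

Taking traces gives $\mathbb E[\tau(\mathbf S)]=\tau$. In a *coordinate sampling*, the columns of $\mathbf S$ are the standard basis vectors indexed by a random set $S\subseteq\{1,\dots,d\}$. We then write $\mathbb R^S$ for the range of $\mathbf S$, and $\nabla_Sf:=\mathbf S^\top\nabla f$. The sampling is *$\tau$-nice* if $S$ is uniform over all sets of size $\tau$. The $\tau$-nice sampling satisfies Assumption 2.2.

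Our benchmark is the following standard bound (Nesterov, 2012; Lu and Xiao, 2015).

**Lemma 2.3.** Under Assumptions 2.1 and 2.2, the CD iteration $x^{k+1}=x^k-\frac1L\mathbf P^{\mathbf S}\nabla f(x^k)$ satisfies (3).

Omitted proofs and a table of notation are in the Appendix.

## 3 Algorithm

Let $M_{\mathbf S}\le M$ be the supremum of $|\nabla^3f(x)[h]^3|$ over all $x$ and all unit vectors $h$ in the range of $\mathbf S$.

> **Algorithm 1: SSCN** (Hanzely et al., 2020). For $k=0,1,\dots$:
> 1. Draw $\mathbf S\sim\mathcal D$.
> 2. Let $h^k$ minimize $\langle\nabla f(x^k),h\rangle+\frac12\langle\nabla^2f(x^k)h,h\rangle+\frac{M_{\mathbf S}}6\|h\|^3$ over $h\in\operatorname{Range}(\mathbf S)$.
> 3. Set $x^{k+1}=x^k+h^k$.

For non-quadratic objectives, we use only two properties of this step.

**Lemma 3.1.** Under Assumption 2.1 and a coordinate sampling, a step $x^+=x+h$ of SSCN satisfies
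$$f(x^+)\le f(x),\qquad\|\nabla_Sf(x^+)\|\le M\|h\|^2.\tag{4}$$

### 3.1 The quadratic case

Let $f(x)=f^*+\frac12\|\mathbf A(x-x^*)\|^2$ with $\|\mathbf A\|^2\le L$. Then $M_{\mathbf S}=0$, and SSCN minimizes $f$ exactly over each sampled subspace. The residual $r^k:=\mathbf A(x^k-x^*)$ obeys
$$r^{k+1}=(\mathbf I-\mathbf\Pi_{\mathbf S})r^k,\tag{5}$$
where $\mathbf\Pi_{\mathbf S}$ is the orthogonal projector onto $\operatorname{Range}(\mathbf{AS})$. This holds whichever minimizer is chosen in Step 2.

With coordinate sampling, this method is also called randomized Newton or randomized block Gauss–Seidel (Gower and Richtárik, 2015; Qu et al., 2016). Section 5.1 therefore applies to those methods as well.

## 4 Related Literature

- *Cubic regularization.* The radius $R$ already appears in the convex analysis of Nesterov and Polyak (2006). It persists in block and subspace variants (Doikov and Richtárik, 2018; Jiang et al., 2024). The accelerated method of Nesterov (2008) has a bound in terms of $D$.

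- *First-order CD.* Bounds such as (3) rely on step sizes that define one fixed metric. Sun and Ye (2021) prove a dimension-dependent gap between cyclic and random coordinate orders. Our gap is between two step rules applied to the same random blocks.

- *Sketch-and-project.* The linear rate of (5) is well understood and improves with the block size (Gower and Richtárik, 2015; Qu et al., 2016). The closest sublinear results we know are the $O(d/k)$ bound of Evron et al. (2022) for random projections and the last-iterate bounds of Dereziński and Dong (2026). These control a weighted residual by the initial error in the norm in which the method projects, which is $\|r^0\|$ here. We need to control $\|r^k\|$ itself by $D$. Our upper bound uses a trace argument in the spirit of Evron et al. The lower bound uses a subspace whose nonzero vectors have at least $\tau$ nonzero entries, as in threshold secret sharing (Shamir, 1979).

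- *Counterexamples.* Powell (1973) showed that cyclic coordinate minimization can cycle on a nonconvex function, and our staircase trajectory resembles his. Bolte and Pauwels (2022) give smooth convex examples with nonconvergent iterates, but their functions have bounded level sets. That a convex function can have vanishing gradients along a non-minimizing sequence is classical; see Auslender and Crouzeix (1989). The usual example $x^2/y$ is attributed to Rockafellar, and our construction starts from functions of this type.

## 5 Global Complexity Bounds

### 5.1 Quadratic objectives

Put
$$\Delta_k:=\frac{d-\tau}{d}\min\Big\{1,\frac{d^2}{\tau k}\Big\}.$$

**Theorem 5.1.** Let $f$ be quadratic, and let Assumptions 2.1 and 2.2 hold. For every $k\ge1$, SSCN satisfies
$$\mathbb E[f(x^k)]-f^*\le\tfrac12\Delta_kLD^2.$$

**Theorem 5.2.** There is an absolute constant $c>0$ with the following property. For all integers $2\le\tau\le d-1$ and $k\ge1$, and all $L,D>0$, there are a convex quadratic $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient and a point $x^0$ at distance $D$ from a minimizer such that SSCN with $\tau$-nice sampling satisfies
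$$\mathbb E[f(x^k)]-f^*\ge c\,\Delta_kLD^2.$$

Thus, for $2\le\tau\le d-1$ and $\varepsilon<c\frac{d-\tau}dLD^2$, the worst-case iteration complexity on quadratics is
$$\Theta\Big(\frac{d(d-\tau)}{\tau}\cdot\frac{LD^2}{\varepsilon}\Big).$$
By comparison, CD needs $O\big(\frac d\tau\frac{LD^2}\varepsilon\big)$ iterations.

**Remark 1.** The condition $\tau\ge2$ is necessary. For $\tau=1$ and quadratic $f$, SSCN is CD with step sizes $1/\nabla^2_{ii}f$. The proof of Lemma 2.3, carried out in the norm given by the diagonal of the Hessian, yields the bound $dLD^2/k$.

### 5.2 Setup for general objectives

**Assumption 5.3.** $\mathcal D$ is a coordinate sampling. The coordinates can be split into three nonempty groups $G_1,G_2,G_3$ such that $S$ never contains a whole group, and the law of $S$ is invariant under permutations within the groups.

**Example 2.** The $\tau$-nice sampling satisfies Assumption 5.3 whenever $1\le\tau\le d/3-1$.

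**Example 3.** Let $d$ be divisible by three, take equal groups, and let $1\le\tau\le d-3$. The $\tau$-nice sampling conditioned on containing no whole group satisfies Assumptions 2.2 and 5.3.

### 5.3 Theory

**Theorem 5.4.** Let $\mathcal D$ satisfy Assumptions 2.2 and 5.3, and let $\gamma,\delta\in(0,1)$. There exist a $C^\infty$ function $f$ satisfying Assumption 2.1 and constant near its minimizer $x^*$, a point $x^0$, and a number $\mu_0\in(0,1]$ with the following property.

For every $\mu\in[0,\mu_0]$, the function
$$f_\mu(x):=f(x)+\frac\mu2\|x-x^*\|^2$$
has $f_\mu(x^0)-f^*\le3$, and SSCN applied to $f_\mu$ from $x^0$ satisfies
$$\mathbb P\Big(f_\mu(x^k)-f^*\ge1\ \text{ for all }k\le\mu^{-(1-\gamma)}\Big)\ge1-\delta.\tag{6}$$
For $\mu=0$, the event in (6) refers to all $k\ge0$.

The functions $f_\mu$ share $x^*$, $f^*$, $D$ and a common pair of Lipschitz constants. By (3), CD reaches error $1/4$ on all of them in $O(1)$ iterations. For $\mu>0$, strong convexity gives
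$$R^2\le6/\mu.\tag{7}$$
Bounds (1) and (2) show that SSCN reaches error $1/4$ in $O(R^2)$ and $O(1/\mu)$ iterations, respectively. Neither exponent can be lowered.

**Corollary 5.5.** Fix $d$ and $\mathcal D$ as in Theorem 5.4, and let $0\le s<1$. There is no finite function $C(L,M,D)$ such that
$$k\ge C(L,M,D)\,(1+R^2+1/\mu)^s$$
iterations of SSCN guarantee expected error at most $1/4$ for all $\mu>0$ and all $\mu$-strongly convex functions satisfying Assumption 2.1.

*Proof.* Take $\delta=1/2$ and $\gamma<1-s$. By (7), the proposed threshold is $O(\mu^{-s})$ on $f_\mu$. By (6), the expected error is at least $1/2$ for all $k\le\mu^{-(1-\gamma)}$. Let $\mu\to0$. ∎

The idea behind Theorem 5.4 is as follows. A quadratic penalty ties together the coordinates of each group. Since a sample never contains a whole group, the group mean moves at a speed inversely proportional to the penalty weight. We let the three weights depend on the current point, slowly enough to preserve convexity. This lets us decide which mean moves.

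As a function of the three means, the objective has level sets that resemble slowly widening triangular prisms. The weights steer the method around these prisms, along directions in which the objective barely decreases. The steps become arbitrarily short, so the cubic term has almost no effect on them.

**Remark 2.** The proof uses only (4), with any fixed constant in place of $M$. Changing that constant affects $x^0$ and $\mu_0$ only. Hence Theorem 5.4 also holds with larger fixed regularization parameters, or with a line search that enforces descent and keeps the parameters bounded.

## 6 Local Convergence

For strongly convex $f$ with $\mathbf H_*:=\nabla^2f(x^*)$, Hanzely et al. (2020, Section 6) prove that the local complexity of SSCN is $O(\zeta^{-1}\log\frac1\varepsilon)$, where
$$\zeta:=\lambda_{\min}\Big(\mathbf H_*^{1/2}\,\mathbb E\big[\mathbf S(\mathbf S^\top\mathbf H_*\mathbf S)^{-1}\mathbf S^\top\big]\,\mathbf H_*^{1/2}\Big).$$
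The matrix in this formula has trace $\tau$, so $\zeta\le\tau/d$. One might hope that $\zeta$ also governs the global rate, with the term $\sqrt{MR/\mu}$ paying for the variation of the Hessian.

**Corollary 6.1.** Let $\mathcal D$ be as in Theorem 5.4. Every $f_\mu$ with $\mu>0$ has the largest possible value $\zeta=\tau/d$. Consequently, (2) becomes false if $\frac{d-\tau}\tau\frac L\mu$ is replaced by $\zeta^{-1}$, even if the hidden constant may depend on $d,\mathcal D,L,M$ and $D$.

*Proof.* Since $f$ is constant near $x^*$, we have $\mathbf H_*=\mu\mathbf I$, and Assumption 2.2 gives $\zeta=\tau/d$. By (7), the modified bound with $\varepsilon=1/4$ would be $O(\mu^{-3/4})$. This contradicts (6) with $\gamma<1/4$ and $\delta=1/2$. ∎

## 7 Future Work

**Dense sketches.** Both lower bounds use coordinate sampling. We do not determine the rate of SSCN in terms of $D$ for Gaussian sketches.

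**Large blocks.** Theorem 5.4 does not cover the unconditioned $\tau$-nice sampling with $\tau>d/3-1$. The largest block size for which its conclusion holds remains to be found.

**Explicit constants.** The constants in Theorem 5.4 depend on $d$ and $\gamma$, and we have not optimized them. We do not know whether the loss $\gamma$ in the exponent can be removed.

# Appendix

## A Table of Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $L$, $M$, $\mu$ | Lipschitz constants of $\nabla f$ and $\nabla^2f$; strong convexity constant |
| $D$, $R$ | Initial distance; level set radius |
| $\mathbf S$, $S$, $\tau$ | Sampled matrix; sampled coordinate set; expected size |
| $\mathbf P^{\mathbf S}$, $\mathbf\Pi_{\mathbf S}$ | Projectors onto the ranges of $\mathbf S$ and $\mathbf{AS}$ |
| $r^k$ | Residual $\mathbf A(x^k-x^*)$ of a quadratic |
| $\Delta_k$ | $\frac{d-\tau}d\min\{1,\frac{d^2}{\tau k}\}$ |

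Other symbols introduced in Appendices C and D are local to each.

## B Missing Proofs from Sections 2 and 3

### B.1 Proof of Lemma 2.3

Smoothness gives $f(x^+)\le f(x)-\frac1{2L}\|\mathbf P^{\mathbf S}\nabla f(x)\|^2$. Put $\Phi(x):=\frac L2\|x-x^*\|^2+f(x)-f^*$. Expanding the square and using convexity,
$$\mathbb E[\Phi(x^+)]\le\Phi(x)-\tfrac\tau d\langle\nabla f(x),x-x^*\rangle\le\Phi(x)-\tfrac\tau d(f(x)-f^*).$$
Sum over the iterations, and use $\Phi(x^0)\le LD^2$ and the monotonicity of $f(x^k)$. ∎

### B.2 Proof of Lemma 3.1

On $\mathbb R^S$, the cubic model is an upper bound on $f(x+h)-f(x)$, and it vanishes at $h=0$. This gives descent. The minimizer of the model satisfies
$$\|\mathbf S^\top(\nabla f(x)+\nabla^2f(x)h)\|=\tfrac{M_{\mathbf S}}2\|h\|^2.$$
The vector $\nabla f(x)+\nabla^2f(x)h$ differs from $\nabla f(x+h)$ by at most $\frac M2\|h\|^2$, and $M_{\mathbf S}\le M$. ∎

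## C Proofs for Section 5.1

### C.1 Proof of Theorem 5.1

We regard all operators on residuals as acting on $\operatorname{Range}(\mathbf A)$. Put $\bar{\mathbf\Pi}:=\mathbb E[\mathbf\Pi_{\mathbf S}]$.

The matrix $\mathbf A\mathbf P^{\mathbf S}\mathbf A^\top$ has norm at most $L$ and range $\operatorname{Range}(\mathbf{AS})$. Hence it is at most $L\mathbf\Pi_{\mathbf S}$ in the semidefinite order. Taking expectations,
$$r^0(r^0)^\top\preceq D^2\mathbf A\mathbf A^\top\preceq\tfrac d\tau LD^2\,\bar{\mathbf\Pi}.$$

The map $\mathcal T(\mathbf X):=\mathbb E[(\mathbf I-\mathbf\Pi_{\mathbf S})\mathbf X(\mathbf I-\mathbf\Pi_{\mathbf S})]$ preserves this order, and $\bar{\mathbf\Pi}=\mathbf I-\mathcal T(\mathbf I)$. By (5) and telescoping,
$$\sum_{i=1}^k\mathbb E[r^i(r^i)^\top]\preceq\tfrac d\tau LD^2\sum_{i=1}^k\mathcal T^i(\bar{\mathbf\Pi})\preceq\tfrac d\tau LD^2\,\mathcal T(\mathbf I).$$
The trace of $\mathcal T(\mathbf I)$ is $\mathbb E[\operatorname{rank}\mathbf A-\operatorname{rank}\mathbf{AS}]\le d-\tau$. Since $\|r^i\|$ is nonincreasing,
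$$\mathbb E\|r^k\|^2\le\frac{d(d-\tau)}{\tau k}LD^2.$$

Finally, comparing the first step with the feasible step $-\mathbf P^{\mathbf S}(x^0-x^*)$ gives
$$\mathbb E\|r^k\|^2\le\mathbb E\|r^1\|^2\le L\,\mathbb E\|(\mathbf I-\mathbf P^{\mathbf S})(x^0-x^*)\|^2=\tfrac{d-\tau}dLD^2.\qquad∎$$

### C.2 The hard quadratic

In the rest of Appendix C, the constants $c,C>0$ are absolute and $q:=\tau/d$.

**Lemma C.1.** There is an integer $g\in[\tau,d-1]$, with $g\ge2\tau$ or $g=d-1$, such that
$$J:=\Big\lfloor\frac{d-1}g\Big\rfloor,\qquad p:=J\binom g\tau\Big/\binom d\tau,\qquad n:=J(g-\tau+1)$$
satisfy $q(1-q)\le p\le2q$ and $n\ge(d-\tau)/4$.

*Proof.* If $2\tau\ge d$, take $g=d-1$. Then $p=1-q\le q$ and $n=d-\tau$.

Otherwise, view $p$ as a function of $g\in[2\tau,d-1]$. We have
$$p(2\tau)\le(2q)^{\tau-1}\le2q,\qquad p(d-1)=1-q\ge q,\qquad\frac{p(g+1)}{p(g)}\le\frac{g+1}{g+1-\tau}\le2.$$
The smallest $g\ge2\tau$ with $p(g)\ge q$ therefore has $p(g)\le2q$. Also $n\ge Jg/2\ge(d-1)/4$. ∎

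Call the first coordinate $\xi$. From the others, form $J$ disjoint groups of size $g$, and collect them in $y\in\mathbb R^{Jg}$. The objective will not depend on any leftover coordinates.

Let $\mathcal F$ be the family of $\tau$-sets that lie inside a group. Then $\mathbb P(S\in\mathcal F)=p$ and
$$|\mathcal F|=nm,\qquad m:=\frac1{g-\tau+1}\binom g\tau=\frac1\tau\binom g{\tau-1}\ge1.$$

For each group $j$, draw a matrix $\mathbf H_j\in\mathbb R^{g\times(g-\tau+1)}$ and a vector $\sigma_j\in\mathbb R^{g-\tau+1}$, all with independent standard Gaussian entries. We write $\mathbb E_0$ for expectation over these data.

Let $N\subseteq\mathbb R^{Jg}$ be the direct sum of the ranges of the $\mathbf H_j$, and let $\mathbf B$ be a matrix with kernel $N$. Almost surely, every $g-\tau+1$ rows of $\mathbf H_j$ are linearly independent. Thus every nonzero vector in its range has at least $\tau$ nonzero entries. Also, there is a linear functional $\ell$ on $\mathbb R^{Jg}$ with
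$$\ell(\mathbf H_jw/\sqrt\tau)=\langle\sigma_j,w\rangle\quad\text{for all }j\text{ and }w.$$

For $S\in\mathcal F$ inside group $j$, let $w_S$ be a unit vector orthogonal to the $g-\tau$ rows of $\mathbf H_j$ outside $S$, with an independent random sign. Put
$$c_S:=\mathbf H_jw_S/\sqrt\tau,\qquad\alpha_S:=\ell(c_S)=\langle\sigma_j,w_S\rangle.$$
The vector $c_S$ spans $N\cap\mathbb R^S$. For $S\notin\mathcal F$, this intersection is zero. The vector $w_S$ is independent of $\sigma_j$ and of the rows in $S$, so $(\alpha_S,\sqrt\tau c_S)$ is a standard Gaussian vector in $\mathbb R\times\mathbb R^S$.

For $\theta,\epsilon>0$, define
$$\mathbf A_\epsilon x:=\big(\xi+\epsilon\,\ell(y),\ \epsilon\theta y,\ \sqrt\epsilon\,\mathbf By\big),\qquad f(x):=\tfrac12\|\mathbf A_\epsilon x\|^2.\tag{8}$$
Take $x^*=0$ and let $x^0$ be the first basis vector. Then $D=1$, $r^0=(1,0,0)$, and $\|\mathbf A_\epsilon\|\to1$ as $\epsilon\to0$.

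We now identify the limit of (5) as $\epsilon\to0$. Split $\mathbb R^S$ orthogonally as $X_0\oplus X_1$, where $X_0$ is defined by $\mathbf By=0$. The space $V_S:=\mathbf A_\epsilon X_0$ does not depend on $\epsilon$:
$$V_S=\begin{cases}\operatorname{span}(1,0,0),&1\in S,\\ \operatorname{span}(\alpha_S,\theta c_S,0),&S\in\mathcal F,\\ \{0\},&\text{otherwise.}\end{cases}$$
On $X_1$, the map $\epsilon^{-1/2}\mathbf A_\epsilon$ converges to the injective map $x\mapsto(0,0,\mathbf By)$, whose range is orthogonal to $V_S$. Hence $\mathbf\Pi_{\mathbf S}$ converges to the projector onto the sum of $V_S$ and this range.

In the limit, the third component of the residual stays zero, and we drop it. Each step of the *limit process* removes the component of the residual in $V_S$. There are finitely many sample sequences of length $k$, so $\mathbb E\|r^k\|^2$ converges to its value for the limit process. After rescaling $f$ and $x^0$, Theorem 5.2 therefore reduces to proving $\mathbb E\|r^k\|^2\ge c\Delta_k$ for the limit process.

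### C.3 Technical lemmas

Let $\bar{\mathbf\Pi}$ be the mean of the projectors onto $V_S$. Put
$$\beta:=\min\Big\{\frac1n,\frac1{4pk}\Big\},\qquad\mathbf Q:=\frac1{nm}\sum_{S\in\mathcal F}\frac{\theta^2c_Sc_S^\top}{\alpha_S^2+\theta^2\|c_S\|^2}.$$
Let $\mathbf E$ be the spectral projector of $\mathbf Q$ for eigenvalues larger than $\beta$.

**Lemma C.2.** The limit process satisfies
$$\mathbb E\|r^k\|^2\ge\frac p{9q}\cdot\frac1{nm}\sum_{S\in\mathcal F}\frac{\theta^2\alpha_S^2}{(\alpha_S^2+\theta^2\|c_S\|^2)^2}\,\|(\mathbf I-\bar{\mathbf\Pi})^k(0,c_S)\|^2.\tag{9}$$
Moreover, for every vector $z$,
$$\|(\mathbf I-\bar{\mathbf\Pi})^k(0,z)\|^2\ge\tfrac14\|z\|^2-\tfrac12\|\mathbf Ez\|^2.\tag{10}$$

*Proof.* Call a sample effective if it contains coordinate $1$ or lies in $\mathcal F$. Let $T$ be the time of the second effective sample. Fix $S\in\mathcal F$. The event that the first effective sample is $S$ and the second contains $1$ has probability
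$$\frac{pq}{(p+q)^2nm}\ge\frac p{9q\,nm}.$$
On this event,
$$r^T=-\frac{\theta\alpha_S}{\alpha_S^2+\theta^2\|c_S\|^2}\,(0,c_S).$$
We have $\|r^k\|\ge\|r^{T+k}\|$. The samples after time $T$ are independent of the past, so the conditional mean of $r^{T+k}$ is $(\mathbf I-\bar{\mathbf\Pi})^kr^T$. Jensen's inequality gives (9).

For (10), let $\mathbf K:=\mathbf I-(\mathbf I-\bar{\mathbf\Pi})^k$ and $w:=z-\mathbf Ez$. Since $\mathbf K^2\preceq\mathbf K\preceq k\bar{\mathbf\Pi}$,
$$\|\mathbf K(0,w)\|^2\le kp\langle w,\mathbf Qw\rangle\le\tfrac14\|w\|^2.$$
Taking the inner product of $(\mathbf I-\mathbf K)(0,z)$ with $(0,w)$ now gives
$$\|w\|\le\|(\mathbf I-\mathbf K)(0,z)\|+\tfrac12\|z\|.$$
Hence $\|z\|^2-\|\mathbf Ez\|^2=\|w\|^2\le2\|(\mathbf I-\mathbf K)(0,z)\|^2+\frac12\|z\|^2$. ∎

**Lemma C.3.** $\mathbb E_0[\operatorname{rank}\mathbf E]\le2\theta\min\{1/\beta,\sqrt{nm/\beta}\}$.

*Proof.* Let $\omega_S$ be the trace of the term of $\mathbf Q$ indexed by $S$, including the factor $1/(nm)$. The sum of the terms with $\omega_S\le\beta$ has at most $\sum_{\omega_S\le\beta}\omega_S/\beta$ eigenvalues above $\beta$. Each other term has rank one and adds at most one such eigenvalue. Thus
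$$\operatorname{rank}\mathbf E\le\sum_{S\in\mathcal F}\min\{1,\omega_S/\beta\}.$$

The density of a standard Gaussian $\alpha$ is at most $1/2$, so for $s>0$,
$$\mathbb E\frac{s^2}{\alpha^2+s^2}\le2s,\qquad\mathbb E\min\{1,s^2/\alpha^2\}\le2s.$$
Condition on $c_S$. Apply the first inequality with $s=\theta\|c_S\|$ and the second with $s=\theta\|c_S\|/\sqrt{nm\beta}$. Since $\mathbb E_0\|c_S\|\le1$, summing over $S$ gives the two bounds. ∎

For $a\in[1/m,1]$, let $\chi_S$ be the indicator of $\{a\le|\alpha_S|\le2a,\ \|c_S\|\le2\}$, and put
$$\mathbf Y:=\frac1{nm}\sum_{S\in\mathcal F}\chi_Sc_Sc_S^\top.$$

**Lemma C.4.** If $n\ge3$, then $\mathbb E_0[\operatorname{Tr}\mathbf Y]\ge a/20$ and $\mathbb E_0\|\mathbf Y\|_F^2\le Ca^2/n$.

*Proof.* The event $a\le|\alpha_S|\le2a$ has probability between $a/10$ and $a$, and it is independent of $c_S$. We have $\mathbb E_0\|c_S\|^2=1$ and $\mathbb E_0\|c_S\|^4=1+2/\tau\le2$. Hence $\mathbb E_0[\|c_S\|^2;\|c_S\|\le2]\ge1/2$, which proves the first claim.

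For the second, put $e(S,S'):=\mathbb E_0[\chi_S\chi_{S'}\langle c_S,c_{S'}\rangle^2]$. It suffices to show that, for each $S$,
$$\sum_{S'\in\mathcal F}e(S,S')\le Ca^2m.\tag{11}$$
Sets in other groups contribute zero, and $e(S,S)\le2a\le2a^2m$.

Let $S'$ lie in the same group as $S$, with $i:=|S\setminus S'|\ge1$, and put $s:=\tau-i$. Condition on the rows outside $S\cup S'$. Their orthogonal complement has dimension $i+1$. Within it, $w_S$ and $w_{S'}$ are determined by two disjoint sets of $i$ Gaussian rows. They are therefore independent and uniform on its unit sphere. So $\rho:=\langle w_S,w_{S'}\rangle$ has density proportional to $(1-\rho^2)^{(i-2)/2}$.

The vector $\sigma_j$ and the $s$ rows in $S\cap S'$ are independent of each other and of $(w_S,w_{S'})$. Given $(w_S,w_{S'})$, two facts follow:

- The variable $\tau\langle c_S,c_{S'}\rangle$ is a sum of $s$ independent products of standard Gaussians with correlation $\rho$. Its second moment is $s+s(s+1)\rho^2$.
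- Independently of it, $(\alpha_S,\alpha_{S'})$ has density at most $1/(2\pi\sqrt{1-\rho^2})$.

Consequently,
$$e(S,S')\le\mathbb E_0\bigg[\frac{s+s(s+1)\rho^2}{\tau^2}\min\Big\{a,\frac{a^2}{\sqrt{1-\rho^2}}\Big\}\bigg].\tag{12}$$

*Terms with $i\ge2$.* The density of $\rho$ is nonincreasing in $|\rho|$, so comparison with the uniform law gives $\mathbb E_0(1-\rho^2)^{-1/2}\le\pi/2$. Reweighting the density by $(1-\rho^2)^{-1/2}$ gives the law of a coordinate on the unit sphere of $\mathbb R^i$, whose second moment is $1/i$. Thus
$$e(S,S')\le\frac\pi2a^2\frac{(\tau-i)(\tau+1)}{\tau^2i}\le4a^2\frac{\tau-i}{\tau(i+1)}.$$
There are $\binom\tau i\binom{g-\tau}i$ such sets $S'$. By Vandermonde's identity, their total contribution is at most
$$\frac{4a^2}\tau\sum_i\binom\tau{i+1}\binom{g-\tau}i=\frac{4a^2}\tau\binom g{\tau-1}=4a^2m.$$

*Terms with $i=1$.* Here $\rho$ is the cosine of a uniform angle, and the first factor in (12) is at most one. Thus
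$$e(S,S')\le Ca^2(1+\log(1/a))\le Ca^2(1+\log m).$$
There are $\tau(g-\tau)$ such sets, so it remains to check that $\tau(g-\tau)\le Cm^{2/3}$. Lemma C.1 and $n\ge3$ imply $g-\tau\ge2$. There are three cases.

- If $\tau=2$, then $\frac{g-1}{2d}\le p\le\frac4d$, so $g\le9$.
- If $\tau\ge3$ and $\min\{\tau,g-\tau\}\le3$, then $m\ge\frac14\binom g2$ and $\tau(g-\tau)\le3g$.
- If $\min\{\tau,g-\tau\}\ge4$, then $m\ge\frac1g\binom g4\ge cg^3$ and $\tau(g-\tau)\le g^2$.

The required inequality holds in each case, which proves (11). ∎

### C.4 Proof of Theorem 5.2

By Lemma C.1,
$$\frac pq\,n\beta=\min\Big\{\frac pq,\frac n{4qk}\Big\}\ge\frac{\Delta_k}{16}.$$
It therefore suffices to obtain $\mathbb E\|r^k\|^2\ge c\frac pqn\beta$ for the limit process.

*Case $n\le2$.* Replace the middle component of (8) by the scalar $\epsilon\theta\ell(y)$, and take $\theta^2=\beta\le1$. Now $V_S=\operatorname{span}(1,\theta)$ for every $S\in\mathcal F$. The passage to the limit and Lemma C.2 apply with $\alpha_S=c_S=1$. Since $\mathbf Q\le\beta$, we have $\mathbf E=0$. Hence
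$$\mathbb E\|r^k\|^2\ge\frac{p\beta}{144q}\ge\frac{pn\beta}{288q}.$$

*Case $n\ge3$.* For a small absolute constant $\epsilon_0\in(0,1]$, take
$$a:=\max\{n\beta,1/m\}\le1,\qquad\theta:=\epsilon_0\sqrt{an\beta}\le a.$$
Lemma C.3 gives $\mathbb E_0[\operatorname{rank}\mathbf E]\le2\epsilon_0n$: use its first bound when $a=n\beta$ and its second when $a=1/m$. By the Cauchy–Schwarz inequality and Lemma C.4,
$$\mathbb E_0[\operatorname{Tr}(\mathbf{EY})]\le\big(\mathbb E_0[\operatorname{rank}\mathbf E]\cdot\mathbb E_0\|\mathbf Y\|_F^2\big)^{1/2}\le\sqrt{2C\epsilon_0}\,a\le a/80$$
once $\epsilon_0$ is small enough.

Keep only the terms with $\chi_S=1$ in (9). The fraction in each is at least $\theta^2/(64a^2)$. Applying (10),
$$\mathbb E\|r^k\|^2\ge\frac p{9q}\cdot\frac{\theta^2}{64a^2}\Big(\tfrac14\operatorname{Tr}\mathbf Y-\tfrac12\operatorname{Tr}(\mathbf{EY})\Big).$$
The last bracket has $\mathbb E_0$-mean at least $a/160$. Fix Gaussian data in general position for which it is at least this large. Since $\theta^2/a=\epsilon_0^2n\beta$, the required bound follows. ∎

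## D Proofs for Section 5.3

Fix an integer $n\ge200$ such that $\eta:=1/n$ satisfies $36\eta\le\gamma$. Constants $c,C>0$ and those in $O(\cdot)$ depend on $d$, $\mathcal D$ and $\eta$. From Section D.3 on, they may also depend on the function $f$ built in Section D.2. They never depend on $\mu$ or $x^0$. Indices $j$ are taken modulo $3$.

### D.1 Two functions of three variables

For $v\in(0,\infty)^3$, put $t:=(v_1+v_2+v_3)/3$ and
$$a_j:=\frac{(v_{j+2}-v_{j+1})_+^n}{v_{j+1}^{n-1}},\qquad a:=\max_ja_j,\qquad b_j:=a_j-v_{j+1}^{-\eta},\qquad\sigma:=\sum_jv_j^{-3\eta}.$$
Each $a_j$ is of class $C^3$. It is convex, being the perspective of $s\mapsto s_+^n$ composed with a linear map. As functions of $v_j$:

- $a_j$ and $b_j$ are constant;
- $a_{j+1}$ and $b_{j+1}$ are nondecreasing;
- $a_{j+2}$ is nonincreasing.

We work on the convex set
$$\mathcal C:=\{v:\ \min_jv_j\ge t_0,\ a(v)\le5\},$$
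where $t_0$ is large. Increasing $t_0$ shrinks $\mathcal C$, so it does not affect the constants below.

On $\mathcal C$, the three differences $v_{j+2}-v_{j+1}$ are at most $Ct^{1-\eta}$ and sum to zero. Hence they are $O(t^{1-\eta})$ in absolute value, and $t/2\le v_j\le2t$. Direct differentiation gives, for $0\le l\le3$,
$$\nabla^la_j,\ \nabla^lb_j=O(t^{-l(1-\eta)}),\qquad\nabla^l\sigma=O(t^{-3\eta-l}).\tag{13}$$
Also $\sigma\ge ct^{-3\eta}$, $-\partial_j\sigma\ge ct^{-1-3\eta}$ and $\nabla^2\sigma\succeq ct^{-2-3\eta}\mathbf I$.

Let $\xi_1,\xi_2,\xi_3$ be independent, with a smooth density supported in $[1,2]$. Define
$$\phi:=\mathbb E_\xi\max_j(a_j+\sigma\xi_j),\qquad W:=\mathbb E_\xi\max_j(b_j-\sigma\xi_j).$$
The function $\phi$ is the main part of the objective. The function $W$ lies just below it, and we will show that $W$ does not decrease in expectation along SSCN. The definitions give
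$$a-Ct^{-\eta}\le W\le a-\sigma,\qquad a+\sigma\le\phi\le a+2\sigma.\tag{14}$$

**Lemma D.1.** On $\mathcal C$ we have $\nabla^2\phi\succeq ct^{-2-3\eta}\mathbf I$ and, for $1\le l\le3$,
$$\nabla^l\phi,\ \nabla^lW=O(t^{-3\eta-l(1-4\eta)}).\tag{15}$$

*Proof.* The function $\phi-\sigma=\mathbb E_\xi\max_j(a_j+(\xi_j-1)\sigma)$ is convex, which gives the first claim.

Write $\phi=\sigma\Psi(y)$, where $y_j:=a_j/\sigma$ and $\Psi(y):=\mathbb E_\xi\max_j(y_j+\xi_j)$. As a mollified Lipschitz function, $\Psi$ has bounded derivatives of every positive order. By (13), for $1\le l\le3$,
$$\nabla^ly=O(t^{3\eta-l(1-\eta)})=O(t^{-l(1-4\eta)}).$$
The chain rule gives the last bound also for $\nabla^l[\Psi(y)]$, while $\Psi(y)=O(t^{3\eta})$. The product rule now yields (15) for $\phi$. The argument for $W$ is the same. ∎

**Lemma D.2.** If $t_0$ is large, then at every $v\in\mathcal C$ with $a(v)\ge2$ there is an index $j$ such that
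$$\partial_j\phi\le\partial_j\sigma<0\qquad\text{and}\qquad\partial_jW\ge-\partial_j\sigma>0.$$

*Proof.* Call an index $i$ *$\phi$-inactive* if $a_i<a-\sigma$, and *$W$-inactive* if $b_i<\max_lb_l-\sigma$. Near $v$, an inactive index does not attain the corresponding maximum for any $\xi$.

Suppose that $j+1$ is $\phi$-inactive and $j+2$ is $W$-inactive. By the monotonicity properties listed above, $\phi-\sigma$ is then nonincreasing and $W+\sigma$ is nondecreasing in $v_j$ near $v$. So $j$ is the required index.

One of the three differences is nonpositive. By cyclic symmetry, we may assume $a_3=0$. Then index $3$ is inactive for both functions. Thus $j=1$ works if index $2$ is $\phi$-inactive, and $j=2$ works if index $1$ is $W$-inactive.

Suppose neither holds. Then $a_2\ge a-\sigma\ge a_1-\sigma$ and $b_1\ge b_2-\sigma$. It follows that
$$v_2^{-\eta}-v_3^{-\eta}=(a_1-a_2)+(b_2-b_1)\le2\sigma=O(t^{-3\eta}).$$
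On the other hand, $a_1\ge b_1\ge a-2\sigma-v_3^{-\eta}\ge1$. Hence $v_3-v_2\ge v_2^{1-\eta}$, and so $v_2^{-\eta}-v_3^{-\eta}\ge ct^{-2\eta}$. For large $t_0$, this is a contradiction. ∎

### D.2 The objective

Put $P_j:=-t^{2+6\eta}\,\partial_j\phi\,\partial_jW$. By Lemma D.2, there is $c_0>0$ such that $\max_jP_j\ge c_0$ at all points of $\mathcal C$ with $a\ge2$. By (15),
$$\nabla^lP_j=O(t^{8\eta-l(1-4\eta)}),\qquad0\le l\le2.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[c_0,\infty)$. Define the penalty weights
$$\kappa_j:=\frac{t^{-60\eta}}{\chi(P_j)+t^{-9\eta}}.$$
The denominator lies in $[t^{-9\eta},2]$, and its $l$-th derivatives are $O(t^{-l(1-12\eta)})$ for $l=1,2$. Hence $\|\nabla^l\kappa_j\|\le C\kappa_jt^{-l(1-21\eta)}$ for $l=1,2$. In particular,
$$\tfrac12t^{-60\eta}\le\kappa_j\le t^{-51\eta},\qquad\nabla\kappa_j=O(t^{-1-30\eta}),\qquad\frac{\|\nabla\kappa_j\|^2}{\kappa_j}+\|\nabla^2\kappa_j\|=O(t^{-2-9\eta}).\tag{16}$$

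For $x\in\mathbb R^d$, let $v_j(x)$ be the mean of $x$ over $G_j$. Let $u(x)$ be the vector with entries $x_i-v_j(x)$ for $i\in G_j$, and let $u^{(j)}$ be its restriction to $G_j$. On the convex set
$$\Omega:=\{x:\ v(x)\in\mathcal C,\ \|u(x)\|\le3\},$$
define
$$F(x):=\phi(v)+\frac12\sum_j\kappa_j(v)\|u^{(j)}\|^2.$$

**Lemma D.3.** If $t_0$ is large, then $F$ is convex on $\Omega$ and its gradient is bounded there.

*Proof.* Omit the index $j$. The second derivative of one penalty term in a direction $(\dot v,\dot u)$ is
$$\kappa\|\dot u\|^2+2\langle\nabla\kappa,\dot v\rangle\langle u,\dot u\rangle+\tfrac12\|u\|^2\langle\nabla^2\kappa\,\dot v,\dot v\rangle\ge-\Big(\frac{\|\nabla\kappa\|^2}\kappa+\|\nabla^2\kappa\|\Big)\|u\|^2\|\dot v\|^2.$$
By (16), this is at least $-Ct^{-2-9\eta}\|\dot v\|^2$. For large $t_0$, the bound $\nabla^2\phi\succeq ct^{-2-3\eta}\mathbf I$ dominates all three such terms. The gradient is bounded by (15) and (16). ∎

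Fix such a $t_0$, and extend $F$ to $\mathbb R^d$ by
$$\bar F(x):=\max\Big\{1,\ \sup_{z\in\Omega}\big[F(z)+\langle\nabla F(z),x-z\rangle\big]\Big\}.$$
This function is convex and Lipschitz, and it equals $\max\{1,F\}$ on $\Omega$.

Let $f$ be the convolution of $\bar F$ with a smooth even probability density supported in the unit ball. Then $f$ is convex and $C^\infty$, and its derivatives of every positive order are bounded. Jensen's inequality gives $f\ge\bar F\ge1$.

Take $x^*:=(T_*,\dots,T_*)$ with $T_*$ large. The ball of radius $2$ about $x^*$ lies in $\Omega$, and $F<1$ on it by (14) and (16). Thus $f=1$ on the unit ball about $x^*$. So $x^*$ is a minimizer, $f^*=1$, and $f$ satisfies Assumption 2.1.

### D.3 One step of SSCN

Put $\nu:=1-62\eta$. Call $x$ *tight* if all its coordinates are at least $1$ and
$$x_l-x_i\le x_i^{-\nu}\quad\text{whenever }i\text{ and }l\text{ lie in the same group}.\tag{17}$$
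For a threshold $t_1\ge T_*$, call $x$ *good* if it is tight and $v=v(x)$ satisfies
$$v\in\mathcal C,\qquad2\le a(v)\le4,\qquad t\ge t_1,\qquad\mu\le t^{-2-8\eta}.$$

**Lemma D.4.** There is $t_1$, independent of $\mu$, with the following property. If $x$ is good and $x^+=x+h$ is a step of SSCN on $f_\mu$, then $x^+$ is tight, $x^+\in\Omega$, $\|h\|\le Ct^{-\nu}$, and
$$\mathbb E[W(v(x^+))]\ge W(v(x)).$$

*Proof.* Throughout, $v$, $t$, $\kappa_j$ and the derivatives of $\phi$ and $W$ are evaluated at $x$, and $t_1$ is taken large. Tightness gives $x_i\ge v_j-1$ on $G_j$, and hence $\|u(x)\|=O(t^{-\nu})$. By (13), the ball of radius $2$ about $x$ lies in $\Omega$ and has $a>1$. So $\bar F=F$ on this ball.

*Step 1: a quadratic model.* Define
$$Q(z):=\langle\nabla\phi,v(z)\rangle+\frac12\sum_j\kappa_j\|u^{(j)}(z)\|^2.$$
By (15) and (16), $\nabla F-\nabla Q=O(t^{-1-30\eta})$ on the ball of radius $2$. The map $\nabla Q$ is affine, so convolution with an even density leaves it unchanged. Also $\mu\|z-x^*\|=O(t^{-1-8\eta})$ on this ball. Therefore
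$$\nabla f_\mu(z)=\nabla Q(z)+O(t^{-1-8\eta})\qquad\text{for }\|z-x\|\le1.\tag{18}$$
At $x$ itself,
$$\nabla Q(x)=O(t^{-1+\eta}+t^{-51\eta-\nu})=O(t^{-1+11\eta}).$$

A vector $w\in\mathbb R^S$ vanishes at some coordinate of every group, so $\|u(w)\|\ge c\|w\|$. Hence $Q$ is $ct^{-60\eta}$-strongly convex on $x+\mathbb R^S$.

*Step 2: SSCN nearly minimizes the model.* For $w\in\mathbb R^S$ with $\|w\|\le1$, integrating (18) gives
$$f_\mu(x+w)-f_\mu(x)\ge ct^{-60\eta}\|w\|^2-Ct^{-1+11\eta}\|w\|.$$
The right-hand side is positive when $\|w\|=1$. By convexity and the descent property in (4), we get $\|h\|<1$. The same inequality then gives $\|h\|=O(t^{-1+71\eta})$. In particular, $x^+\in\Omega$.

The second part of (4) gives
$$\nabla_Sf_\mu(x^+)=O(t^{-2+142\eta})=O(t^{-1-8\eta}),$$
because $\eta\le1/150$. By (18), also $\nabla_SQ(x^+)=O(t^{-1-8\eta})$. Let $\hat x$ minimize $Q$ over $x+\mathbb R^S$. Strong convexity yields
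$$\|x^+-\hat x\|=O(t^{-1+52\eta}).\tag{19}$$

*Step 3: the minimizer of the model.* Let $d_j:=|G_j|$ and $s_j:=|S\cap G_j|<d_j$. Let $y_j$ be the mean of $x$ over $G_j\setminus S$. The optimality conditions are
$$\partial_j\phi/d_j+\kappa_j(\hat x_i-v_j(\hat x))=0,\qquad i\in S\cap G_j.$$
Their solution is
$$\hat x_i=y_j-\frac{\partial_j\phi}{(d_j-s_j)\kappa_j},\qquad v_j(\hat x)=y_j-\frac{s_j}{d_j(d_j-s_j)}\cdot\frac{\partial_j\phi}{\kappa_j}.\tag{20}$$
Together with (15), (16) and (19), this gives
$$x_i^+=y_j+O(t^{-1+61\eta})=y_j+O(t^{-\nu-\eta}),\qquad i\in S\cap G_j.\tag{21}$$
In particular, $\|h\|=O(t^{-\nu})$.

*Step 4: tightness is preserved.* Put $\rho:=v_j^{-\nu}$. All old and new coordinates in $G_j$ equal $v_j+O(1)$. So they exceed $1$, and their $(-\nu)$-th powers equal $(1+O(1/t))\rho$. Consider two indices in $G_j$.

- If neither lies in $S$, their conditions (17) are unchanged.
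- If both lie in $S$, their new values differ by $O(t^{-\eta})\rho$, by (21).
- Suppose $i\in S$ and $l\notin S$. The number $y_j$ is an average of at most $d$ old coordinates, one of which is $x_l$. Hence $|x_i^+-x_l|\le(1-1/d+O(t^{-\eta}))\rho$.

For large $t_1$, condition (17) holds for $x^+$ in all three cases.

*Step 5: the drift of $W$.* Permutation invariance gives $\mathbb E[y_j]=v_j$. By Assumption 2.2, every group is hit with positive probability, so
$$\lambda_j:=\mathbb E\Big[\frac{s_j}{d_j(d_j-s_j)}\Big]>0.$$
By (19) and (20),
$$\mathbb E[v_j(x^+)]-v_j=-\lambda_j\frac{\partial_j\phi}{\kappa_j}+O(t^{-1+52\eta}).$$
By (15), $\nabla W=O(t^{-1+\eta})$, and the second-order Taylor remainder of $W$ is $O(t^{-2+5\eta}\|h\|^2)$. Using the definitions of $P_j$ and $\kappa_j$,
$$\mathbb E[W(v(x^+))]-W(v)=t^{-2+54\eta}\sum_j\lambda_jP_j\big(\chi(P_j)+t^{-9\eta}\big)+O(t^{-2+53\eta}).$$
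Every product $P_j\chi(P_j)$ is nonnegative, and one of them is at least $c_0$. Also $P_jt^{-9\eta}=O(t^{-\eta})$. The right-hand side is therefore at least
$$t^{-2+54\eta}\big(c_0\min_j\lambda_j-Ct^{-\eta}\big),$$
which is positive for large $t_1$. ∎

### D.4 Proof of Theorem 5.4

Fix $t_1$ as in Lemma D.4. Choose $z\in(0,1]$ so small that, on $\mathcal C$, the inequality $2\sigma\le z$ implies $t\ge t_1$. Put $\epsilon:=\delta z/2$.

Let $x^0$ have $u(x^0)=0$ and $v(x^0)=(T,\,T,\,T+3^\eta T^{1-\eta})$. Then $a(v(x^0))=3$. By (13), (14) and (16), both $f(x^0)$ and $W(v(x^0))$ tend to $3$ as $T\to\infty$. Fix $T$ large, and then $\mu_0$ small, so that $x^0$ is a tight point of $\Omega$ and
$$W(v(x^0))\ge3-\epsilon,\qquad f_\mu(x^0)\le3+\epsilon\quad\text{for all }\mu\in[0,\mu_0].$$
In particular, $f_\mu(x^0)-f^*\le3$.

For an iterate $x^k\in\Omega$, write $v^k:=v(x^k)$ and define
$$Z_k:=3+\epsilon-W(v^k).$$
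Descent gives $3+\epsilon\ge f_\mu(x^k)\ge F(x^k)\ge\phi(v^k)$. By (14), it follows that $Z_k\ge2\sigma(v^k)>0$ and $a(v^k)\le4$. If in addition $Z_k\le z$, then $t(v^k)\ge t_1$ and
$$f_\mu(x^k)\ge a(v^k)\ge W(v^k)\ge2=f^*+1.\tag{22}$$

Let $K:=\lfloor\mu^{-(1-\gamma)}\rfloor$, with $K=\infty$ for $\mu=0$. Let $N$ be the first $k\le K$ with $Z_k>z$, and $N=\infty$ if there is none. We claim that $x^k$ is good whenever $k\le K$ and $k<N$.

Suppose all earlier iterates are good. By Lemma D.4, or by construction if $k=0$, the point $x^k$ is tight and lies in $\Omega$. So $Z_k$ is defined. If $Z_k\le z$, we have just shown that $2\le a(v^k)\le4$ and $t(v^k)\ge t_1$.

It remains to check the condition on $\mu$, which is trivial for $\mu=0$. Each earlier step increases $t$ by at most $Ct^{-\nu}$, and hence increases $t^{1+\nu}$ by at most a constant. Since $k\le\mu^{-(1-36\eta)}$, decreasing $\mu_0$ if necessary gives
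$$t(v^k)^{2-62\eta}\le t(v^0)^{2-62\eta}+Ck\le\mu^{-(1-35\eta)}.$$
As $(1-35\eta)(2+8\eta)\le2-62\eta$, this implies $\mu\le t(v^k)^{-2-8\eta}$. The claim follows by induction.

By Lemma D.4, the stopped sequence $Z_{\min\{k,N,K\}}$ is a nonnegative supermartingale. The maximal inequality for such sequences gives
$$\mathbb P(N<\infty)\le\frac{Z_0}z\le\frac{2\epsilon}z=\delta.$$
On the complementary event, (22) holds for every $k\le K$. This proves (6). ∎
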